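\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb,times,fullpage}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\kbar}{\bar{\kappa}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{var}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf A phase transition for the bootstrap variance\\[4pt] in multivariate linear regression models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The variability of an estimated regression coefficient matrix is often assessed by resampling cases and computing the covariance of the refitted coefficients. Resamples with a singular design are discarded. With $n$ cases and $p$ continuous predictors, they are exponentially rare as long as $p/n$ stays below $1-e^{-1}\approx0.632$. We show that the bootstrap covariance breaks down much earlier, at $p/n=\kappa_c\approx0.2987$. For a Gaussian design, the exact bootstrap covariance of a contrast, multiplied by $n$, has a deterministic limit below $\kappa_c$. Above $\kappa_c$ it grows exponentially and, after rescaling, converges to a random matrix with a stable law of index $1/2$. The transition takes place within a bounded number of predictors. We obtain the limit for every diverging number of bootstrap replications, and find a range in which the estimate is proportional to that number. The threshold is the same for subgaussian designs with heteroskedastic errors. The explosion disappears when resamples with exactly $p$ distinct cases are also discarded.
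\end{abstract}

\section{Introduction}

Multivariate linear regression relates several responses to a common set of predictors. Inference in this model requires the covariance matrix of the ordinary least squares (OLS) estimator, which supplies standard errors and describes how the estimates for different responses move together. When the predictors are random, a standard estimate is the covariance of the OLS estimator over resampled cases. \citet{freedman} proved that this bootstrap reproduces the limiting distribution of the estimator for one response and a fixed number of predictors, and \citet{eck} treated several responses. Eck notes that a resampled design is singular with exponentially small probability, and invokes a condition of \citet{chatterjee} to set that event aside. We ask whether exponentially small is small enough. If the singular resamples are simply discarded, can the equally rare resamples that are barely nonsingular dominate the covariance estimate?

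It has long been known that a bootstrap distribution can converge while its variance does not \citep{ghosh,hahn}, and \citet{goncalves} treat regression standard errors in fixed dimension by modifying the estimator on ill-conditioned resamples. \citet{liang} construct resampling laws for which nearly singular designs make the variance diverge. The work closest to ours lets $p$ grow in proportion to $n$. \citet{elkaroui} derived a formula for the expected variance of a weighted bootstrap under a Gaussian design, and evaluated it at Poisson weights to show that resampling cases is conservative. \citet{clarte} obtain the same formula. It is finite for all $p/n<1-e^{-1}$, the point at which a typical resample becomes singular.

In this article we show that this formula describes the exact bootstrap covariance only up to $p/n\approx0.2987$, and we determine what happens at and beyond that ratio. The mechanism is simple. A resample with exactly $p$ distinct cases is interpolated by its fit, and the fitted coefficients have Cauchy tails. There are $N=\binom np$ such fits. If they were independent, the average of their squares would be of order $N$, which can outweigh the exponentially small probability of drawing one of them.

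The fits are in fact strongly dependent, since all of them come from the same $n$ cases. The exponential order of the least singular value over all square submatrices was recently found by \citet{shmalo} for Gaussian matrices and by \citet{yang} for subgaussian ones; see also \citet{haggblom} and \citet{wen}. We use the theorem of \citet{yang} for non-Gaussian designs. The critical window and the limit law need more than an exponential order, and for these we prove a stable limit theorem for weighted sums over all interpolating fits. Its proof uses factorial moments, in the spirit of the work of \citet{borgs} on number partitioning.

\section{Bootstrap variance for the multivariate linear regression model}

We work with the model
\begin{equation}\label{model}
Y_i=\beta X_i+\varepsilon_i,\qquad (i=1,\dots,n),
\end{equation}
where $Y_i\in\R^r$, $X_i\in\R^p$, $\beta\in\R^{r\times p}$, and the cases are independent and identically distributed. The matrices $\X$, $\Y$ and $\varepsilon$ have rows $X_i^T$, $Y_i^T$ and $\varepsilon_i^T$. Throughout, $r\ge1$ is fixed and, as $n\to\infty$ (possibly along a subsequence),
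$$p/n\to\kappa\in(0,\kbar),\qquad \kbar=1-e^{-1}.$$

A resample is described by its multinomial vector of counts $w=(w_1,\dots,w_n)$. Let $W=\mathrm{diag}(w)$, let $S(w)=\{i:w_i>0\}$, and let $D=|S(w)|$ be the number of distinct cases. The refitted estimator is $\hat\beta_w=\Y^TW\X(\X^TW\X)^{-1}$. Our predictors have densities, so almost surely $\hat\beta_w$ exists exactly when $D\ge p$. Let $P^*$ be the multinomial law conditioned on $D\ge p$. Algorithm 1 is the second algorithm of \citet{eck}, with singular resamples redrawn.

\begin{center}{\bf Algorithm 1.} Bootstrap covariance from resampled cases.\end{center}
\begin{itemize}
\item[] Step 1. Draw $n$ cases with replacement. If $D<p$, draw again.
\item[] Step 2. Compute and store $\mathrm{vec}(\hat\beta_w)$.
\item[] Step 3. After $B$ repetitions, return the sample covariance $\cV_B$ of the stored vectors, with divisor $B-1$.
\end{itemize}

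For fixed data, $\cV_B$ converges as $B\to\infty$ to the covariance $\cV_\infty$ of $\mathrm{vec}(\hat\beta_w)$ under $P^*$. This is the exact bootstrap covariance. It is a finite sum of finite terms. We allow any sequence $B=B_n\to\infty$, including $B=\infty$. All limits refer to the joint law of the data and the resamples.

Call a resample \emph{saturated} if $D=p$, and put
$$N=\binom np,\qquad q_n=P^*(D=p).$$
The contribution of the saturated resamples will be measured by
$$\Lambda_\infty=Nq_n,\qquad \Lambda_B=N^2\{E(K^{1/2})\}^2/B,\quad K\sim\mathrm{Binomial}(B,q_n/N).$$
To describe its size, let $\rho=\rho(\kappa)>0$ solve $(1-e^{-\rho})/\rho=\kappa$, and define
\begin{align*}
H(\kappa)&=-\kappa\log\kappa-(1-\kappa)\log(1-\kappa),\\
J(\kappa)&=1+\log\rho-\kappa\log(e^\rho-1)-H(\kappa),\qquad \gamma(\kappa)=H(\kappa)-J(\kappa).
\end{align*}
Lemma~\ref{lem:count} shows that $N=e^{nH(\kappa)+o(n)}$, that $q_n=e^{-nJ(\kappa)+o(n)}$, and that $\Lambda_B$ is within a factor of two of $\min(Bq_n^2,Nq_n)$. It also shows that $\gamma$ has a single zero $\kappa_c$ in $(0,\kbar)$. Numerically,
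$$\kappa_c\approx0.2987.$$

\subsection{Gaussian design}

We begin with the following setting.

\medskip\noindent{\bf Assumption A.} $X_i\sim N(0,\Sigma_X)$ with $\Sigma_X>0$. The errors are independent of the predictors, and have a fixed law with mean zero, covariance $\Sigma>0$ and finite fourth moments.

\medskip
Fix a nonrandom $a\in\R^p$, scaled so that $a^T\Sigma_X^{-1}a=1$. The bootstrap covariance of the $r$ coefficients $\hat\beta_wa$ is
$$V_B=(a^T\otimes I_r)\,\cV_B\,(a\otimes I_r).$$
When $a$ is proportional to a coordinate vector, this is a multiple of a diagonal block of $\cV_B$. It is meant to estimate the covariance of the corresponding OLS contrast, which is $\Sigma/(n-p-1)$.

Two limiting objects are needed. Let $\nu\sim\mathrm{Poisson}(1)$, let $t_\kappa>0$ solve $E\{t\nu/(1+t\nu)\}=\kappa$, and put
$$v(\kappa)=\left[E\left\{\frac{t_\kappa\nu}{(1+t_\kappa\nu)^2}\right\}\right]^{-1}-\frac1{\kappa(1-\kappa)}.$$
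Up to normalization, this is the formula of \citet{elkaroui}. Next let $\Gamma_1<\Gamma_2<\cdots$ be the points of a Poisson process of rate one on $(0,\infty)$, let $z,z_1,z_2,\dots$ be independent $N(0,\Sigma)$ vectors that are independent of the process, and put
\begin{equation}\label{L}
L=\frac2\pi\sum_{j=1}^\infty\Gamma_j^{-2}z_jz_j^T .
\end{equation}
The exponential formula for Poisson processes gives, for nonnegative definite $\Theta$,
\begin{equation}\label{laplace}
E\,e^{-\tr(\Theta L)}=\exp\left[-\sqrt2\,E\{(z^T\Theta z)^{1/2}\}\right].
\end{equation}
Thus $L$ is stable with index $1/2$, and $\theta^TL\theta$ has the L\'evy law of $2\,\theta^T\Sigma\theta/(\pi\chi^2_1)$.

\begin{thm}\label{thm:gauss}
Suppose that Assumption A holds and $B\to\infty$, with $B=\infty$ allowed.
\begin{itemize}
\item[a)] If $n\Lambda_B\to\lambda\in[0,\infty)$, then $nV_B\to^d v(\kappa)\Sigma+\lambda L$.
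\item[b)] If $n\Lambda_B\to\infty$, then $V_B/\Lambda_B\to^d L$.
\item[c)] If Step 1 also redraws saturated resamples, then $nV_B\to_p v(\kappa)\Sigma$ for every $\kappa\in(0,\kbar)$.
\end{itemize}
\end{thm}

Inserting the asymptotics of $\Lambda_B$ gives the phase transition.

\begin{cor}\label{cor}
Suppose that Assumption A holds and $B\to\infty$.
\begin{itemize}
\item[a)] If $p-\kappa_cn\to-\infty$, then $nV_B\to_p v(\kappa)\Sigma$, and this includes $B=\infty$.
\item[b)] If $p-\kappa_cn\to s\in\R$, then $nV_\infty\to^d v(\kappa_c)\Sigma+\alpha(\kappa_c)e^{s\gamma'(\kappa_c)}L$, with $\alpha$ as in Lemma~\ref{lem:count}.
\item[c)] If $p-\kappa_cn\to\infty$, then $nNq_n\to\infty$, $V_\infty/(Nq_n)\to^dL$, and $n^{-1}\log\tr V_\infty\to_p\gamma(\kappa)$.
\item[d)] Let $\kappa>\kappa_c$. Then $nV_B\to_p v(\kappa)\Sigma$ if and only if $nBq_n^2\to0$. If $nBq_n^2\to\infty$ and $Bq_n/N\to0$, then $V_B/(Bq_n^2)\to^dL$.
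\end{itemize}
\end{cor}

Both results are proved in Section~\ref{sec:details}. In part b), $\alpha(\kappa_c)\approx0.82$ and $e^{\gamma'(\kappa_c)}\approx131$, so each additional predictor multiplies the random term by about $131$. Part d) shows that more replications can do harm. Once $B$ passes $1/(nq_n^2)$, the estimate grows in proportion to $B$, and it levels off only when $B$ reaches $N/q_n$.

Since $q_n$ is exponentially small, a subexponential choice, such as $B=4n$ in \citet{eck}, avoids the explosion in the limit. Above $\kappa_c$ the output is then smaller, by an exponential factor, than the exact bootstrap covariance that it is supposed to approximate. Part c) of Theorem~\ref{thm:gauss} restores the agreement between the two. It leaves in place the known difference between $v(\kappa)$ and the true value $(1-\kappa)^{-1}$.

\subsection{General design and heteroskedasticity}

Cases are usually resampled because the error variance may depend on the predictors. The threshold is unchanged in that setting, and it does not require normality.

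\medskip\noindent{\bf Assumption B.} The coordinates of $X_i$ are independent, with a fixed subgaussian law that has mean zero, variance one and a bounded density. Moreover $E(\varepsilon_i\mid X_i)=0$. Both $E(\|\varepsilon_i\|^2\mid X_i)$ and the conditional density of the first coordinate of $\varepsilon_i$ given $X_i$ are bounded by a constant that does not depend on $n$.

\begin{thm}\label{thm:general}
Suppose that Assumption B holds.
\begin{itemize}
\item[a)] If $\kappa<\kappa_c$, then $\tr\cV_\infty=O_p(1)$.
\item[b)] If $\kappa>\kappa_c$, then $n^{-1}\log\tr\cV_\infty\to_p\gamma(\kappa)>0$.
\item[c)] If Step 1 also redraws saturated resamples, then $\tr\cV_\infty=O_p(1)$ for every $\kappa\in(0,\kbar)$.
\end{itemize}
\end{thm}

The proof is in Section~\ref{sec:general}. We do not claim a limit law under Assumption B, and neither assumption covers an intercept or factor variables.

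\section{Examples}

The numbers in this section are evaluations of our asymptotic formulas. They are not simulation results or finite sample bounds.

\subsection{The number of replications}

Table~\ref{tab} gives the two exponents and, for $n=100$, the leading terms of $n\Lambda_\infty$ and of $B_0=1/(nq_n^2)$. Above the threshold, $B_0$ is the order of $B$ at which saturated resamples begin to matter. Near $\kappa_c$ it is far beyond any computation. For larger ratios it falls among the values used in practice.

\begin{table}[h!]
\begin{center}
\begin{tabular}{lrrcc}
$p/n$ & $J$ & $\gamma$ & $n\Lambda_\infty$ & $B_0$\\ \hline
0.20 & 1.110 & $-0.610$ & $3\times10^{-27}$ & ---\\
0.30 & 0.605 & 0.006 & $1.5$ & $4\times10^{52}$\\
0.40 & 0.282 & 0.391 & $7\times10^{16}$ & $4\times10^{24}$\\
0.50 & 0.090 & 0.604 & $1\times10^{26}$ & $6\times10^{7}$\\
0.55 & 0.035 & 0.654 & $2\times10^{28}$ & $8\times10^{2}$
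\end{tabular}
\end{center}
\caption{The exponents, and leading terms from Lemma~\ref{lem:count} at $n=100$.}\label{tab}
\end{table}

For $n=32$ and $p=16$ the formulas give $q_n\approx0.010$, $B_0\approx290$ and $v(1/2)\approx5.8$. Take one response with unit error variance, so that $n$ times the true variance is about $2.1$. The median of $v(1/2)+(B/B_0)L$ is about $54$ at $B=10^4$ and about $4800$ at $B=10^6$.

\subsection{Correlation between responses}

Let $r\ge2$. Below the threshold $nV_\infty$ converges to a multiple of $\Sigma$, so the bootstrap consistently estimates the correlation between the coefficients of the first two responses. Above the threshold the estimated correlation converges in law to $L_{12}/(L_{11}L_{22})^{1/2}$. Given all the other variables in \eqref{L}, $\Gamma_1$ is uniform on $(0,\Gamma_2)$. As $\Gamma_1\to0$, the ratio tends to the sign of the product of the first two coordinates of $z_1$. The support of the limit therefore contains both $-1$ and $1$, whatever the true correlation. No scalar correction of $V_\infty$ can repair this.

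\section{Theoretical details}\label{sec:details}

We first count the saturated resamples and bound the others. The letters $c$ and $C$ denote positive constants that do not depend on $n$, and inequalities are asserted for large $n$. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. A set used as a subscript of a data matrix selects its rows. We use two standard results.

\begin{itemize}
\item[(F1)] If $m\ge l$, the singular values of an $m\times l$ standard Gaussian matrix lie within $\sqrt l+t$ of $\sqrt m$ with probability at least $1-2e^{-t^2/2}$ \citep[Theorem II.13]{davidson}.
\item[(F2)] If a random vector has independent coordinates with densities at most $K_0$, then its orthogonal projection on any fixed subspace of dimension $k$ has density at most $(CK_0)^k$, with $C$ absolute \citep[Theorem 1.1]{rudelson}.
\end{itemize}

Divide the resamples into the regular, intermediate and saturated classes
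$$\cR=\{D\ge(\kappa+\kbar)n/2\},\qquad \cI=\{p<D<(\kappa+\kbar)n/2\},\qquad \cS=\{D=p\}.$$
Under the multinomial law $E(D)/n\to\kbar$, and changing one draw changes $D$ by at most one. By the bounded differences inequality, $D\ge p$ has probability at least $1-e^{-cn}$, and
\begin{equation}\label{rare}
q_n\le P^*(\cR^c)\le e^{-cn}.
\end{equation}

\begin{lem}\label{lem:count}
\begin{itemize}
\item[a)] With $\alpha(\kappa)=\{2\pi\kappa(1-\kappa)\}^{-1}(1+\rho-1/\kappa)^{-1/2}$,
$$q_n\sim\frac{e^{-nJ(p/n)}}{\{2\pi n\kappa(1-\kappa)(1+\rho-1/\kappa)\}^{1/2}},\qquad n\Lambda_\infty\sim\alpha(\kappa)e^{n\gamma(p/n)}.$$
\item[b)] $\gamma$ has a unique zero $\kappa_c$ in $(0,\kbar)$. It is negative on $(0,\kappa_c)$ and positive on $(\kappa_c,\kbar)$, and $\gamma'(\kappa_c)>0$.
\item[c)] For finite $B$, $\{(Bq_n^2)^{-1}+(Nq_n)^{-1}\}^{-1}\le\Lambda_B\le\min(Bq_n^2,Nq_n)$.
\end{itemize}
\end{lem}

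\begin{proof}
Part a) is the classical asymptotic count of surjections \citep{good}, which we recall. The multinomial probability that $S(w)$ equals a given set of size $p$ is $n!\,n^{-n}$ times the coefficient of $t^n$ in $(e^t-1)^p$. Let $\rho_n=\rho(p/n)$. That coefficient is $\rho_n^{-n}(e^{\rho_n}-1)^p$ times the probability that $p$ independent Poisson$(\rho_n)$ variables, each conditioned to be positive, sum to $n$. Their sum has mean $n$ and variance $n(1+\rho_n-n/p)$. The local limit theorem and Stirling's formula give
$$q_n/N\sim(1+\rho-1/\kappa)^{-1/2}e^{-n\{H(p/n)+J(p/n)\}},\qquad N\sim\{2\pi n\kappa(1-\kappa)\}^{-1/2}e^{nH(p/n)},$$
and a) follows.

For b), write
$$\gamma(\kappa)=2H(\kappa)-1+\min_{t>0}\{\kappa\log(e^t-1)-\log t\},$$
where the minimum is attained at $t=\rho$. A minimum of affine functions is concave, so the smooth function $\gamma$ is strictly concave. The choice $t=1/\kappa$ gives $\gamma(\kappa)\le2H(\kappa)+\log\kappa$, which is negative near zero. At $\kbar$ we have $\rho=1$ and $J=0$, so $\gamma(\kbar)>0$. These facts imply b).

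For c), let $\mu=E(K)=Bq_n/N$. Since $K$ is an integer, $E(K^{1/2})\le\min(\mu,\mu^{1/2})$. H\"older's inequality gives
\begin{equation}\label{holder}
\{E(K^{1/2})\}^2\ge\mu^3/E(K^2)\ge\mu^2/(1+\mu).
\end{equation}
Substitution in the definition of $\Lambda_B$ completes the proof.
\end{proof}

Under Assumption A we may take $\Sigma_X=I_p$ and $a=e_1$, the first coordinate vector. Indeed, choose an orthogonal $O$ with $O^T\Sigma_X^{-1/2}a=e_1$ and replace $X_i$ by $O^T\Sigma_X^{-1/2}X_i$. This turns $\hat\beta_wa$ into the first column of the new estimator for every $w$. We make this reduction from now on.

Under either assumption, write $\X=(x,Z)$, where $x$ is the first column, and let $G_w=(\X^TW\X)^{-1}$. Then
$$\delta_w=(\hat\beta_w-\beta)e_1=\varepsilon^Ty_w,\qquad y_w=W\X G_we_1 .$$
For $|S|\ge p$, let $d_S$ be the distance from $x_S$ to the column space of $Z_S$. Let $\mu_B$ be the empirical distribution of the $B$ resamples, and let $\mu_\infty=P^*$. The measure $\mu_B$ is independent of the data and has mean $P^*$.

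\begin{lem}\label{lem:moments}
Under either assumption,
\begin{itemize}
\item[a)] $E(\|y_w\|^6;w\in\cR)\le Cn^{-3}$ when $w\sim P^*$,
\item[b)] $\int_\cI\|y_w\|^2d\mu_B\le e^{-cn}$ with probability at least $1-e^{-cn}$, and
\item[c)] $\|y_w\|^2\le nd_{S(w)}^{-2}$ for every $w$, and $E\min(1,t^2d_S^{-2})\le Ct$ for $|S|=p$ and $t\ge0$.
\end{itemize}
\end{lem}

\begin{proof}
Let $Q=W-WZ(Z^TWZ)^{-1}Z^TW$, so that $0\le Q\le W\le nI_n$. Block inversion gives $y_w=Qx/(x^TQx)$. The nonzero weights are at least one, so
$$x^TQx=\min_b\,(x-Zb)^TW(x-Zb)\ge d_{S(w)}^2 .$$
This and $\|Qx\|^2\le n\,x^TQx$ give the first claim in c). Given $Z$, the distance $d_S$ is the length of a projection of $x_S$ on a subspace of dimension $k=|S|-p+1$. When $k=1$ it has a bounded density by (F2), which gives the second claim.

For general $k$, (F2) gives $P(d_S\le t\sqrt k)\le(Ct)^k$. On $\cR$ we have $k\ge cn$, and hence $E(d_S^{-24})\le Cn^{-12}$. Expand $\|Qx\|^2$ in the eigenvectors of $Q$. Minkowski's inequality and subgaussianity give
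$$E(\|Qx\|^{12}\mid Z,w)\le C(\tr Q^2)^6\le C\Big(\sum_iw_i^2\Big)^6,$$
and the right side has mean at most $Cn^6$. Part a) follows from $\|y_w\|^6\le\|Qx\|^6d_{S(w)}^{-12}$ and the Cauchy--Schwarz inequality.

If $|S|>p$, a further projection on a plane gives $P(d_S\le t)\le Ct^2$. There are at most $2^n$ such sets, so all of them have $d_S\ge2^{-n}$ except with probability $C2^{-n}$. Also $E\min(d_S^{-2},4^n)\le Cn$. Off the exceptional event, the integral in b) is therefore bounded by a variable with mean at most $Cn^2P^*(\cI)$. Markov's inequality and \eqref{rare} prove b).
\end{proof}

\subsection{Gaussian design}

Assumption A is in force throughout this subsection. The next two lemmas treat the regular resamples. The first is a leave-one-out calculation of a familiar kind, and its limits agree with those in \citet{elkaroui} and \citet{clarte}. We include it because we need convergence in probability for multinomial weights.

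\begin{lem}\label{lem:overlap}
If $w$ and $w'$ are independent draws from $P^*$, then
$$n\|y_w\|^2\to_p v(\kappa)+(1-\kappa)^{-1},\qquad n\,y_w^Ty_{w'}\to_p(1-\kappa)^{-1},\qquad \sqrt n\,\|y_w\|_\infty\to_p0 .$$
\end{lem}

\begin{proof}
We treat the independent case and the case $w'=w$ together. The empirical law of the pairs $(w_i,w_i')$ converges in probability to that of two Poisson(1) variables $(\nu,\nu')$, which are independent in the first case and equal in the second. With probability tending to one, both resamples are regular and all counts are at most $\log n$. We condition on such weights.

Write $G=G_w$ and $G_i=(\X^TW\X-w_iX_iX_i^T)^{-1}$, and use primes for $w'$. Each matrix being inverted dominates the Gram matrix of at least $p+cn$ rows. By (F1), all of the inverses have norm at most $C/n$ with probability tending to one. Put $t_n=\tr G$, $t_n'=\tr G'$ and $s_n=n\tr(G'G)$, which are then bounded. The matrices $G_i$ and $G_i'$ are independent of $X_i$, and differ from $G$ and $G'$ by matrices of rank at most one. Concentration of Gaussian quadratic forms shows that, with probability tending to one and uniformly in $i$, the differences
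\begin{equation}\label{quad}
X_i^TG_iX_i-t_n,\qquad X_i^TG_i'X_i-t_n',\qquad nX_i^TG_i'G_iX_i-s_n
\end{equation}
are $O(n^{-1/2}\log n)$. We combine this with the identity $GX_i=G_iX_i/(1+w_iX_i^TG_iX_i)$.

First, $p=\sum_iw_iX_i^TGX_i$ gives $n^{-1}\sum_it_nw_i/(1+t_nw_i)\to_p\kappa$. The function $t\mapsto n^{-1}\sum_itw_i/(1+tw_i)$ is increasing and has a strictly increasing limit. Hence $t_n\to_pt_\kappa$, and likewise $t_n'\to_pt_\kappa$. Let $h(u)=t_\kappa u/(1+t_\kappa u)$ and $m=E\{h(\nu)h(\nu')\}<\kappa$. Next,
$$t_n'=\sum_iw_iX_i^TG'GX_i=s_nE\left\{\frac{\nu}{(1+t_\kappa\nu)(1+t_\kappa\nu')}\right\}+o_p(1)=\frac{s_n(\kappa-m)}{t_\kappa}+o_p(1),$$
so $s_n\to_pt_\kappa^2/(\kappa-m)$. Finally, for $M=G\X^TWW'\X G'$,
$$\tr M=\sum_iw_iw_i'X_i^TG'GX_i=s_nm/t_\kappa^2+o_p(1)\to_p m/(\kappa-m).$$

Now $y_w^Ty_{w'}=e_1^TMe_1$, and the law of $M$ is invariant under orthogonal conjugation. We may therefore replace $e_1$ by an independent uniform unit vector $\theta$. Given $M$, the variable $\theta^TM\theta$ has mean $\tr M/p$ and variance at most $2\|M\|^2/p$. Since $\|W\X G\|^2\le\|W\|\|G\|$, we have $\|M\|\le C(\log n)/n$. Thus $n\,y_w^Ty_{w'}\to_p(\kappa-m)^{-1}-\kappa^{-1}$. For independent weights $m=\kappa^2$. For equal weights $\kappa-m=E\{t_\kappa\nu/(1+t_\kappa\nu)^2\}$. These give the first two limits.

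The $i$th coordinate of $y_w$ is at most $w_i|X_i^TG_ie_1|$ in absolute value. By Gaussian tails, the maximum over $i$ is $O_p\{(\log n)^2/n\}$, which gives the third limit.
\end{proof}

\begin{lem}\label{lem:regular}
Let $R=\frac12\int_\cR\int_\cR(\delta_w-\delta_{w'})(\delta_w-\delta_{w'})^Td\mu_B(w)\,d\mu_B(w')$. Then $nR\to_pv(\kappa)\Sigma$.
\end{lem}

\begin{proof}
Fix $\theta\in\R^r$. The coordinates of $\varepsilon\theta$ are independent and centered, with variance $\sigma^2=\theta^T\Sigma\theta$ and a finite fourth cumulant $k_4$. For independent draws $w^1,w^2,\dots$ from $P^*$, let $f_{jl}=(n/2)^{1/2}(y_{w^j}-y_{w^l})$ if both draws are regular, and let $f_{jl}=0$ otherwise. Put $\psi_{jl}=(f_{jl}^T\varepsilon\theta)^2$. Averaging over the errors gives $E(\psi_{12})=\sigma^2E\|f_{12}\|^2$ and
$$E(\psi_{12}\psi_{34})=E\Big\{\sigma^4\|f_{12}\|^2\|f_{34}\|^2+2\sigma^4(f_{12}^Tf_{34})^2+k_4\sum_if_{12,i}^2f_{34,i}^2\Big\}.$$
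By Lemma~\ref{lem:overlap}, $\|f_{12}\|^2\to_pv(\kappa)$, $f_{12}^Tf_{34}\to_p0$ and $\|f_{12}\|_\infty\to_p0$. Lemma~\ref{lem:moments}a supplies uniform integrability and shows that $E(\psi_{12}^2)\le C$. Hence $E(\psi_{12})\to\sigma^2v(\kappa)$ and $E(\psi_{12}\psi_{34})\to\sigma^4v(\kappa)^2$.

For $B=\infty$, these are the first two moments of $n\theta^TR\theta$. For finite $B$ we have $n\theta^TR\theta=B^{-2}\sum_{j,l\le B}\psi_{jl}$, and repeated indices change the two moments by $O(1/B)$. Chebyshev's inequality and polarization finish the proof.
\end{proof}

We turn to the saturated resamples. In the rest of this subsection, $S$, $S_j$ and $T$ denote subsets of $\{1,\dots,n\}$ of size $p$. Let $u_S\in\R^n$ be a unit vector supported on $S$ with $Z^Tu_S=0$, chosen as a function of $Z$. Up to a sign, which will play no role, it is unique and uniformly distributed on the unit sphere of $\R^S$. Put
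$$\xi_S=u_S^Tx,\qquad z_S=\varepsilon^Tu_S .$$
If $S(w)=S$, the fit interpolates, so $\X_S(\hat\beta_w-\beta)^T=\varepsilon_S$. Multiplication by $u_S^T$ gives
\begin{equation}\label{ratio}
\delta_w=z_S/\xi_S .
\end{equation}
Given $Z$ and $\varepsilon$, the $\xi_S$ are jointly Gaussian with mean zero and covariances $u_S^Tu_T$. These $N$ variables satisfy many exact linear relations. The next lemma shows that a typical tuple of them does not nearly determine any other.

Let $\eta=\exp(-n^{1/4})$. Call a tuple $(S_1,\dots,S_k)$ of distinct sets \emph{nearly orthogonal} if $|u_{S_j}^Tu_{S_l}|\le n^{-1/4}$ for $j\ne l$. Call it \emph{good} if, in addition,
\begin{equation}\label{good}
\mathrm{dist}\{u_T,\mathrm{span}(u_{S_1},\dots,u_{S_j})\}\ge\eta\quad\text{for all }j\le k\text{ and all }T\notin\{S_1,\dots,S_j\}.
\end{equation}
Every initial segment of a good tuple is good.

\begin{lem}\label{lem:geometry}
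Fix $k$, and choose a $k$-tuple of distinct sets uniformly at random, independently of $Z$. It is nearly orthogonal with probability at least $1-e^{-c\sqrt n}$, and it is good with probability tending to one.
\end{lem}

\begin{proof}
Constants may depend on $k$. Let $F_j=S_j\setminus\bigcup_{l\ne j}S_l$. Repeated use of Hoeffding's inequality for sampling without replacement shows that $|F_j|\ge\kappa(1-\kappa)^{k-1}n/2$ for all $j$, except with probability $e^{-cn}$. Fix a tuple with this property and write $u_j=u_{S_j}$.

Fix $j$, and condition on the rows of $Z$ outside $F=F_j$. These rows determine $u_l$ for $l\ne j$. Let $m=|F|$ and $A=Z_{S_j\setminus F}$, a matrix of size $(p-m)\times(p-1)$. By (F1), the eigenvalues of $AA^T$ lie in $[cn,Cn]$ except with probability $e^{-cn}$. If $A$ has no rows, the terms involving it below are absent.

A vector $(b,g)\in\R^F\times\R^{S_j\setminus F}$ is proportional to $u_j$ exactly when $Z_F^Tb+A^Tg=0$. This says that $Z_F^Tb$ is orthogonal to $\ker A$ and that $g=-(AA^T)^{-1}AZ_F^Tb$. The restriction of $Z_F$ to $\ker A$ is an $m\times(m-1)$ standard Gaussian matrix. It determines a unit vector $b$ which, with a random sign, is uniform on the sphere. It is also independent of $AZ_F^T$. Hence
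$$u_j=\pm(b,g)/\|(b,g)\|,\qquad g\sim N\{0,(AA^T)^{-1}\}\text{ independently of }b .$$
Here $\|(b,g)\|\ge1$ always, and $\|(b,g)\|\le C$ except with probability $e^{-cn}$. Let $\theta$ be a unit vector determined by the rows outside $F$. Spherical and Gaussian tail bounds give $P(|\theta^Tu_j|>n^{-1/4})\le e^{-c\sqrt n}$. The choice $\theta=u_l$ proves the first assertion.

If $\theta$ is supported on $S_j$, one of its two blocks has norm at least $2^{-1/2}$. Then $\theta^T(b,g)$ has conditional density at most $C\sqrt n$, and
\begin{equation}\label{small}
P(|\theta^Tu_j|\le t)\le Ct\sqrt n+e^{-cn}.
\end{equation}
By \eqref{small} and a union bound, the following hold for all $j$ with probability tending to one.
\begin{itemize}
\item[(i)] Every coordinate of $u_j$ on $S_j$ has absolute value at least $n^{-2}$.
\item[(ii)] For each $I\subset S_j$ with $|I|=k$, the restriction of $u_j$ to $I$ is at distance at least $\eta^{1/2}$ from the span of the restrictions of the $u_l$, $l\ne j$.
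\end{itemize}
For (ii) there are at most $n^k$ sets $I$, and we take $\theta\in\R^I$ orthogonal to the $k-1$ other restrictions.

Assume (i) and (ii). Suppose that $\|u_T-f\|<\eta$ for some $T\notin\{S_1,\dots,S_k\}$ and some $f=\sum_jc_ju_j$. Then $\|f\|\ge1/2$, so after relabeling $|c_1|\ge1/(2k)$. The restriction of $f$ to the complement of $T$ has norm less than $\eta$. If $S_1\setminus T$ contained $k$ points, (ii) would give $\eta>\eta^{1/2}/(2k)$, which is false. Hence $|T\setminus S_1|=|S_1\setminus T|<k$. For each $l\ne1$ there is then a point of $F_l$ outside $T$, and at that point (i) gives $|c_l|\le n^2\eta$. Since $T\ne S_1$, there is also a point $i\in S_1\setminus T$, where
$$\eta>|f_i|\ge n^{-2}/(2k)-kn^2\eta .$$
This is false as well. We have proved \eqref{good} for $j=k$, and the same argument applies to each initial segment.
\end{proof}

The following form of the method of moments lets us count good tuples only.

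\begin{lem}\label{lem:poisson}
For each $n$, let $U$ be the size of a random finite set. Let $U_k$ count some of the ordered $k$-tuples of its distinct elements, with $U_0=1$, in such a way that initial segments of counted tuples are counted. Suppose that, for every $k\ge0$,
$$E(U_k)\to\lambda^k,\qquad E\{U_k(U-k)-U_{k+1}\}\to0 .$$
Then $U\to^d\mathrm{Poisson}(\lambda)$.
\end{lem}

\begin{proof}
The variable $U_k(U-k)-U_{k+1}$ is a nonnegative integer, so it vanishes with probability tending to one. By induction, $U_k$ equals $(U)_k=U(U-1)\cdots(U-k+1)$ with probability tending to one. We always have $U_k\le(U)_k$. For fixed $m>k$,
$$E(U_k;U>m)\le E\{U_k(U-k)\}/(m-k)\to\lambda^{k+1}/(m-k).$$
It follows that $\limsup|E\{(U)_k;U\le m\}-\lambda^k|\le\lambda^{k+1}/(m-k)$. The laws of $U$ are tight because $E(U)\to\lambda$. Letting $m\to\infty$ shows that every subsequential limit has factorial moments $\lambda^k$, and these determine the Poisson law.
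\end{proof}

\begin{lem}\label{lem:stable}
Let $(\omega_S)$ be an exchangeable random probability vector indexed by the $N$ sets, independent of the data, with $\max_S\omega_S\to_p0$. Then
$$L_n=\sum_S\omega_S^2\,\xi_S^{-2}z_Sz_S^T\to^dL .$$
\end{lem}

\begin{proof}
By conditioning on a symmetric event whose probability tends to one, we may assume that $\max_S\omega_S$ is bounded by a nonrandom sequence tending to zero. By the continuity theorem, it suffices to show that $Ee^{-\tr(\Theta L_n)}$ converges to \eqref{laplace} for each nonnegative definite $\Theta$.

Let $\zeta$ and the $\zeta_S$ be standard exponential variables, independent of each other and of everything else. Put $g_S=(z_S^T\Theta z_S/\zeta_S)^{1/2}$ and $g=(z^T\Theta z/\zeta)^{1/2}$. Integrating over the $\zeta_S$ gives
\begin{equation}\label{void}
Ee^{-\tr(\Theta L_n)}=P(|\xi_S|\ge\omega_Sg_S\text{ for all }S).
\end{equation}
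Fix $\ell>0$ and let $h_S=\min(g_S,\ell)$. Say that $S$ is \emph{hit} if $|\xi_S|<\omega_Sh_S$, and let $U$ be the number of sets that are hit. Given all variables other than $x$, each $\xi_S$ is standard normal. Also $E(g_S^{3/2})\le C$, because $E(z_Sz_S^T)=\Sigma$. Hence \eqref{void} differs from $P(U=0)$ by at most
\begin{equation}\label{trunc}
\sum_SE(\omega_S)\,E(g_S-h_S)\le C\ell^{-1/2}.
\end{equation}

Let $U_k$ be the number of good $k$-tuples whose members are all hit. We verify Lemma~\ref{lem:poisson} with $\lambda=(2/\pi)^{1/2}E\min(g,\ell)$. Constants may now depend on $k$ and $\ell$. The sum of $\prod_j\omega_{S_j}$ over tuples of distinct sets lies between $1-\binom k2\max_S\omega_S$ and $1$, and its terms have a common mean. So for any $\phi\ge0$ that depends on the tuple and on variables independent of $\omega$,
\begin{equation}\label{average}
E\sum_{(S_1,\dots,S_k)}\phi(S_1,\dots,S_k)\prod_j\omega_{S_j}=\{1+o(1)\}\,E(\phi),
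\end{equation}
where on the right the tuple is uniformly distributed.

For a good tuple, the Gram matrix of the $u_{S_j}$ is $I_k+O(n^{-1/4})$. The Gaussian density formula shows that the conditional probability that all its members are hit, given all variables other than $x$, is
$$\{1+o(1)\}(2/\pi)^{k/2}\prod_j\omega_{S_j}h_{S_j},$$
with a uniform error. A uniformly chosen tuple is good with probability tending to one, and $\|u_{S_j}\|_\infty\to_p0$ because each $u_S$ is uniform on a sphere of growing dimension. The Lindeberg theorem, applied conditionally on $Z$ and the tuple, shows that $z_{S_1},\dots,z_{S_k}$ converge jointly to independent copies of $z$. The $h_S$ are bounded, so \eqref{average} gives $E(U_k)\to\lambda^k$.

The difference $U_k(U-k)-U_{k+1}$ counts the $(k+1)$-tuples of hit sets that are not good, although their first $k$ members form a good tuple. Consider a tuple that is not good but has such an initial segment, and let $d$ be the distance of $u_{S_{k+1}}$ from the span of the other vectors. The Gram determinant is at least $d^2/2$. The conditional probability that all members are hit is therefore at most $Cd^{-1}\prod_{j\le k+1}\omega_{S_j}$. If the whole tuple is nearly orthogonal, then $d\ge1/2$. In every case $d\ge\eta$, by \eqref{good}. Now \eqref{average} and Lemma~\ref{lem:geometry}, both used with $k+1$, give
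$$E\{U_k(U-k)-U_{k+1}\}\le C\,P(\text{the tuple is not good})+C\exp(n^{1/4}-c\sqrt n)\to0 .$$

Lemma~\ref{lem:poisson} yields $P(U=0)\to e^{-\lambda}$. Let $\ell\to\infty$ and use \eqref{trunc}. Since $E(\zeta^{-1/2})=\sqrt\pi$, the limit of $\lambda$ is $\sqrt2\,E\{(z^T\Theta z)^{1/2}\}$, as \eqref{laplace} requires.
\end{proof}

We can now assemble the three classes of resamples.

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
Let $m_0$ and $M_0$ be the integrals of $\delta_w$ and $\delta_w\delta_w^T$ over $\cR$ with respect to $\mu_B$. Let $m_1$ and $M_1$ be their integrals over $\cR^c$, and let $\tau=\mu_B(\cR^c)$. Then
$$(1-B^{-1})V_B=M_0+M_1-(m_0+m_1)(m_0+m_1)^T,\qquad R=(1-\tau)M_0-m_0m_0^T .$$
Since $\|m_0\|^2\le\tr M_0$ and $\|m_1\|^2\le\tau\tr M_1$,
$$\|(1-B^{-1})V_B-R-M_1\|\le2\tau^{1/2}(\tr M_0+\tr M_1).$$
Here $\tau\to_p0$ by \eqref{rare}. We have $E(\|\delta_w\|^2\mid\X)=\|y_w\|^2\tr\Sigma$ for each $w$. Lemma~\ref{lem:moments} and Markov's inequality therefore show that $\tr M_0=O_p(1/n)$, and that $\cI$ contributes $o_p(1/n)$ to $M_1$. With $M_\cS=\int_\cS\delta_w\delta_w^Td\mu_B$, Lemma~\ref{lem:regular} gives
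\begin{equation}\label{decomp}
V_B=n^{-1}v(\kappa)\Sigma+M_\cS+o_p(n^{-1}+\tr M_\cS).
\end{equation}
If $P^*$ is conditioned on $D>p$ instead, then \eqref{rare} and Lemmas~\ref{lem:moments}--\ref{lem:regular} hold with the same proofs, and $M_\cS=0$. This proves c).

Let $b_S=\mu_B\{w:S(w)=S\}$. By \eqref{ratio} and the definition of $\Lambda_B$,
$$M_\cS=\sum_Sb_S\,\xi_S^{-2}z_Sz_S^T,\qquad E\Big(\sum_Sb_S^{1/2}\Big)=\Lambda_B^{1/2}.$$
The function $\min(1,\cdot)$ is subadditive, and $\xi_S$ is standard normal and independent of $(b_S,z_S)$. Hence
$$E\min(1,n\tr M_\cS)\le C\sum_SE\{(nb_S)^{1/2}\|z_S\|\}\le C(n\Lambda_B)^{1/2}.$$
With \eqref{decomp}, this proves a) when $\lambda=0$.

In the remaining cases $n\Lambda_B$ is bounded away from zero, and by \eqref{decomp} it is enough to prove that $M_\cS/\Lambda_B\to^dL$. For $B=\infty$ this is Lemma~\ref{lem:stable} with $\omega_S=1/N$. For finite $B$, Lemma~\ref{lem:count}c and \eqref{rare} give $Bq_n\ge\Lambda_B/q_n\to\infty$. The variables $K_S=Bb_S$ are exchangeable multinomial counts. Given $K_S$, the count $K_T$ is stochastically decreasing in $K_S$, so $K_S^{1/2}$ and $K_T^{1/2}$ have nonpositive covariance. Put $m=\sum_SK_S^{1/2}$. By \eqref{holder},
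$$\frac{\Var(m)}{\{E(m)\}^2}\le\frac{E(\sum_SK_S)}{\{E(m)\}^2}\le\frac1{Bq_n}+\frac1N\to0 .$$
Thus $m^2/(B\Lambda_B)\to_p1$. The same display shows that the weights $\omega_S=K_S^{1/2}/m$, taken to be uniform when $m=0$, satisfy $\sum_S\omega_S^2\to_p0$. Since $M_\cS=(m^2/B)L_n$, Lemma~\ref{lem:stable} completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
By Lemma~\ref{lem:count}b, $n\gamma(p/n)$ tends to $-\infty$, $s\gamma'(\kappa_c)$ and $\infty$ in cases a), b) and c), respectively. These parts follow from Lemma~\ref{lem:count}a, the bound $\Lambda_B\le\Lambda_\infty$, and Theorem~\ref{thm:gauss}, since $0<\tr L<\infty$ almost surely.

In d) we have $nNq_n\to\infty$. Lemma~\ref{lem:count}c then shows that $n\Lambda_B\to0$ exactly when $nBq_n^2\to0$. If this fails, $n\Lambda_B$ has a limit in $(0,\infty]$ along a subsequence, and Theorem~\ref{thm:gauss} rules out $nV_B\to_pv(\kappa)\Sigma$. Finally, Lemma~\ref{lem:count}c gives $\Lambda_B\sim Bq_n^2$ when $Bq_n/N\to0$.
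\end{proof}

\subsection{General design and heteroskedasticity}\label{sec:general}

We need one further result. In our notation, Theorem 1.1 of \citet{yang} states the following. If the entries of $\X$ are independent copies of a fixed centered subgaussian variable with a bounded density, and $p/n\to\kappa\in(0,1)$, then
\begin{equation}\label{yws}
n^{-1}\log\min_{|S|=p}\sigma_{\min}(\X_S)\to_p-H(\kappa),
\end{equation}
where $\sigma_{\min}$ is the least singular value.

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $\Delta_w=\hat\beta_w-\beta$. Then
\begin{equation}\label{trace}
\tr\cV_\infty=\frac12\iint\|\Delta_w-\Delta_{w'}\|_F^2\,dP^*(w)\,dP^*(w')\le\int\|\Delta_w\|_F^2\,dP^* .
\end{equation}
Define $y_{w,j}$ and $d_{S,j}$ as before, with column $j$ in place of the first column. Lemma~\ref{lem:moments} applies to each column, and Assumption B gives $E(\|\Delta_w\|_F^2\mid\X)\le C\sum_j\|y_{w,j}\|^2$. Parts a) and b) of that lemma show that $\cR$ contributes $O_p(1)$ to the last integral in \eqref{trace}, and that $\cI$ contributes $o_p(1)$. The same holds when $P^*$ is conditioned on $D>p$, which proves c).

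The contribution of $\cS$ has conditional mean at most $CA_n$, where $A_n=(nq_n/N)\sum_{|S|=p}\sum_jd_{S,j}^{-2}$. By subadditivity and Lemma~\ref{lem:moments}c,
$$E\min(1,A_n/t)\le CNp\{nq_n/(Nt)\}^{1/2}\le C(n^3\Lambda_\infty/t)^{1/2}$$
for $t>0$. Therefore $\tr\cV_\infty=O_p(1+n^3\Lambda_\infty)$. By Lemma~\ref{lem:count}, this proves a) and the upper bound in b).

For the lower bound, let $S$ attain the minimum in \eqref{yws}, and let $u$ be a corresponding left singular vector of $\X_S$. Both depend only on $\X$. Every resample with $S(w)=S$ has $\Delta_w^T=\X_S^{-1}\varepsilon_S$, so
$$\|\Delta_w\|_F\ge|u^T\varepsilon_Se_1|/\sigma_{\min}(\X_S).$$
Given $\X$, the numerator has a bounded density by (F2), so it exceeds $1/n$ with probability tending to one. Thus $\|\Delta_w\|_F\ge\exp[n\{H(\kappa)-o_p(1)\}]$ on a set of resamples with $P^*$-probability $q_n/N$. On the other hand, the bound for $\cR$ and \eqref{rare} show that $P^*(\|\Delta_{w'}\|_F\le n)\ge1/2$ with probability tending to one. Keeping only these pairs $(w,w')$ in the double integral in \eqref{trace}, we obtain
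$$\tr\cV_\infty\ge\frac{q_n}{4N}\exp[2n\{H(\kappa)-o_p(1)\}]=\exp[n\{\gamma(\kappa)-o_p(1)\}].$$
This proves b).
\end{proof}

\end{document}
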